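# Singular Values and the Guaranteed Number of Solutions of Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $Ax-|x|=b$ is known to have exactly one solution for each $b$ when all singular values of $A$ exceed 1. For an arbitrary list $\sigma_1\ge\dots\ge\sigma_n\ge0$, $n\ge3$, we ask how many solutions can be guaranteed for almost every $b$ by a suitable matrix with these singular values. The answer is 0 if $\sigma_1\le1$, and 1 if $\sigma_1>1$ and $\sigma_{n-1}\ge1$. For every other list we construct a matrix that guarantees at least $\binom{n-3}{\lfloor (n-3)/2\rfloor}$ solutions. This number has order $2^n/\sqrt n$, and no matrix guarantees more than $2^{n-1}$. For some matrices with $n-2$ arbitrarily large singular values, the same lower bound holds for every $b\ne0$. By contrast, if $n-1$ singular values exceed 1, then two right-hand sides decide whether the equation is solvable for all $b$.

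**Key words.** absolute value equations, singular values, linear complementarity problems, topological degree

**AMS Classifications.** 90C33, 15A18, 47H11

## 1. Introduction

This paper concerns the number of solutions of the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

where $b\in R^n$ and $A\in R^{n\times n}$ has singular values $\sigma_1\ge\dots\ge\sigma_n$. Mangasarian and Meyer [8, Propositions 3, 6 and 9] related this number to the size of $A$. If $\sigma_n>1$, each $b$ has exactly one solution. If $b<0$ and $A$ is small enough, there are $2^n$ solutions. If $\sigma_1<1$, there are none for $0\ne b\ge0$. Thus their large matrices give one solution for all $b$, while their small matrices give many solutions for some $b$ and none for others.

We ask what is possible for all the singular values in between. Let $\nu(A)$ be the largest number such that (1) has at least that many solutions for almost every $b$, and put

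$$\mu_m=\binom{m-1}{\lfloor (m-1)/2\rfloor}\sim\frac{2^m}{\sqrt{2\pi m}}. \tag{2}$$

Our main result is the following classification for $n\ge3$.

| Prescribed singular values | Largest $\nu(A)$ among matrices with these singular values |
|---|---|
| $\sigma_1\le1$ | $0$ |
| $\sigma_1>1$ and $\sigma_{n-1}\ge1$ | $1$ |
| $\sigma_1>1>\sigma_{n-1}$ | between $\mu_{n-2}$ and $2^{n-1}$ |

One singular value below 1 can therefore never guarantee a second solution. Two can guarantee exponentially many, however close to 1 they are and however large the others are. The list may contain repetitions, zeros and ones.

On the positive side, we extend the existence part of [8, Proposition 3] by one singular value. If $\sigma_{n-1}>1$, then (1) is solvable for all $b$ if and only if it is solvable for two specified right-hand sides.

The results of [8] have been sharpened in other directions, which are surveyed in [4]. Unique solvability for all $b$ is characterized in [12], weaker conditions for $2^n$ solutions are given in [3], and degree theory is applied to solvability in [10]. The closest earlier work concerns the degree of the equivalent linear complementarity problem (LCP). Howe and Stone [5] found examples of exponential degree. Morris [9] gave bounds and a class of matrices of high degree, and Stewart [11] gave a family whose degrees grow like $2^n/\sqrt{2\pi n}$. Our order of growth is thus known for special matrices, and we take from that work the use of the degree to force many solutions. What is new, to our knowledge, is that this order occurs for every list in the last row of the table, and for no other list.

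Our notation follows [8]. A prime denotes transposition, $A_i$ is the $i$-th row of $A$, and $\|\cdot\|$ is the 2-norm. We write $e$ for a vector of ones and $e^1$ for the first unit vector, each of the appropriate dimension. The letter $D$ denotes a matrix $diag(s)$ with all $s_i=\pm1$. We put $F_A(x)=Ax-|x|$ and assume $n\ge3$ throughout.

## 2. Guaranteed Solutions and the Degree

Call $b$ *generic* for $A$ if it lies outside the range of each singular matrix $A-D$, and outside the image of each coordinate hyperplane under each $A-D$. This excludes finitely many proper subspaces.

For generic $b$, the solutions of (1) are the vectors $x=(A-D)^{-1}b$ with $A-D$ nonsingular and $Dx>0$. The set of these $D$ is locally constant in $b$. Hence $\nu(A)$ is the least number of solutions for a generic $b$, and it is attained on a nonempty open set. The range of $F_A$ is a finite union of closed cones, so $\nu(A)\ge1$ if and only if (1) is solvable for every $b$.

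We use standard properties of the Brouwer degree; see [7] and [2, Chapter 6]. A continuous, positively homogeneous map $H$ of $R^n$ that vanishes only at 0 has an integer degree. The degree is unchanged by a perturbation that is smaller on the unit sphere than $\min_{\|x\|=1}\|H(x)\|$. If $H$ is smooth with nonsingular Jacobian near each solution of $H(x)=b$, the degree is the sum of the signs of the Jacobian determinants at those solutions.

Define the *margin* $\varepsilon(A)=\min_{\|x\|=1}\|F_A(x)\|$. When it is positive, write $\deg A$ for the degree of $F_A$. Then

$$|\deg A|\le\nu(A)\le2^{n-1}. \tag{3}$$

The second inequality holds for every $A$, because a generic $b$ and its negative cannot have solutions in the same orthant.

Two identities will be used repeatedly. For a diagonal matrix $W$ with positive diagonal,

$$F_{W^{-1}AW}(x)=W^{-1}F_A(Wx). \tag{4}$$

Also, counting sign vectors by their number $j$ of negative entries gives

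$$\sum_{s\in\{\pm1\}^m,\ e's\ge1}s_1\cdots s_m=\sum_{0\le j\le(m-1)/2}(-1)^j\binom mj=\pm\mu_m. \tag{5}$$

## 3. AVEs with at Most One Singular Value Below 1

We first show that one small singular value cannot guarantee two solutions.

**Proposition 1. At Most One Guaranteed Solution** *If $\sigma_{n-1}\ge1$, then $\nu(A)\le1$.*

*Proof.* Let $u$ and $v$ be the left and right singular vectors for $\sigma_n$ in a singular value decomposition of $A$. For $\lambda\ge1$, all singular values of $B=A+\lambda uv'$ are at least 1.

Fix a generic $b$. Then $b+\tau u$ is generic for all but finitely many $\tau$. Suppose $\nu(A)\ge2$. Then two matrices $D$ give solutions

$$x_D(\tau)=(A-D)^{-1}(b+\tau u)$$

for all large positive $\tau$, and two give solutions for all large negative $\tau$. These four matrices are distinct, because an orthant contains no line.

On the relevant half-line of values of $\tau$ we have

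$$F_B(x_D(\tau))=b+\rho_D(\tau)u,\qquad \rho_D(\tau)=\tau+\lambda v'x_D(\tau).$$

Choose $\lambda\ge1$ so that none of the four affine functions $\rho_D$ is constant. Two of them tend to the same infinity along their half-lines, and so take a common value there. This gives points $x$ and $y$ in different open orthants with $F_B(x)=F_B(y)$. But then

$$\|x-y\|\le\|B(x-y)\|=\big\||x|-|y|\big\|<\|x-y\|,$$

a contradiction. $\diamondsuit$

More can be said when the large singular values strictly exceed 1. Suppose $\sigma_{n-k}>1$, where $1\le k<n$, and put $g=\min\{\sigma_{n-k}-1,1\}$. Let $U,V\in R^{n\times k}$ contain the left and right singular vectors of the $k$ smallest singular values. Let $\Theta$ be diagonal with entries $\max\{1+g-\sigma_i,0\}$, $i>n-k$, so that $\|\Theta\|\le2$.

All singular values of $B=A+U\Theta V'$ are at least $1+g$. Hence $G=F_B$ is a bijection by [8, Proposition 3(i)], and $\|G(x)-G(y)\|\ge g\|x-y\|$. We can therefore write

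$$\Psi(y):=F_A(G^{-1}(y))=y-U\Theta V'G^{-1}(y), \tag{6}$$

where the last term has Lipschitz constant at most $2/g$.

**Proposition 2. Two Right-Hand Sides Suffice** *Let $\sigma_{n-1}>1$, and let $u$ be a left singular vector for $\sigma_n$. The AVE (1) is solvable for every $b$ if and only if it is solvable for $b=u$ and for $b=-u$. In that case each of these two equations has exactly one solution.*

*Proof.* Use (6) with $k=1$ and $U=u$. Then $\Psi(y+\tau u)=y+h_y(\tau)u$, where $h_y$ is continuous and

$$|h_y(\tau)-h_0(\tau)|\le2\|y\|/g.$$

By (6), every solution of $\Psi(y)=\pm u$ is a multiple of $u$. So the solutions of (1) for $b=\pm u$ correspond to those of $h_0(\tau)=\pm1$.

The function $h_0$ is linear on each of the half-lines $\tau\ge0$ and $\tau\le0$. If it takes both values $\pm1$, it is a bijection of $R$, which gives the uniqueness statement. Each $h_b$ then takes both signs and so has a zero $\tau$. For this $\tau$ we have $\Psi(b+\tau u)=b$. The converse is immediate. $\diamondsuit$

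**Remark 1.** The criterion is $h_0(1)h_0(-1)<0$. It can be checked by computing $G^{-1}(u)$ and $G^{-1}(-u)$, which requires two convex quadratic programs [8, Corollary 1].

## 4. AVEs with Prescribed Singular Values

To keep the singular values fixed, we alter a matrix only by orthogonal factors. We start from a matrix whose first equation, $x_1-|x_1|=0$, holds on a whole half-space. Small rotations can replace this equation by any linear one, while barely changing the other equations.

**Lemma 1.** *Let $C\in R^{n\times n}$ have first row $(e^1)'$ and first column different from $e^1$. Let $\hat C$ be $C$ without its first row and column. For an index set $J$ containing 1, put*

$$Z=\{x\mid \|x\|=1,\ \ C_ix=|x_i|\ \ (i\ge2),\ \ x_j\ge0\ \ (j\in J)\}.$$

*Let $\ell\in R^n$. Suppose that each $x\in Z$ has no zero component and satisfies*

$$\ell'x\ne0,\qquad \Delta(x):=\det\big(\hat C-diag(\operatorname{sign}x_2,\dots,\operatorname{sign}x_n)\big)\ne0.$$

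*Then there is a matrix $A$ with the same singular values as $C$ such that $\varepsilon(A)>0$ and*

$$\deg A=\sum_{x\in Z,\ \ell'x>0}\operatorname{sign}\Delta(x). \tag{7}$$

*Proof.* Since $\Delta\ne0$ on $Z$, each orthant contains at most one point of $Z$, so the sum is finite.

*Step 1: Modifying $\ell$.* Let $Y\supseteq Z$ be the compact set defined like $Z$, but with $x_1\ge0$ as its only sign constraint. Points of $Z$ have no zero component, so $Z$ is open in $Y$ and $Y\setminus Z$ is compact. On $Y$, the linear function $\sum_{j\in J\setminus\{1\}}(C_jx-x_j)$ equals $\sum_{j\in J\setminus\{1\}}(|x_j|-x_j)$. It is zero on $Z$ and positive on $Y\setminus Z$.

Subtract a large multiple of this function from $\ell'x$. This leaves (7) unchanged and makes $\ell'x<0$ on $Y\setminus Z$. We then have

$$x\in Y,\ \ \ell'x\ge0\quad\Longrightarrow\quad x\in Z,\ \ \ell'x>0,\ \ x_1>0. \tag{8}$$

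*Step 2: A comparison map.* For $\delta>0$ define

$$H_\delta(x)=\Big(\ell'x+\frac{x_1-|x_1|}{\delta},\ \ C_2x-|x_2|,\ \dots,\ C_nx-|x_n|\Big).$$

Consider $\delta_k\to0$ and unit vectors $x^k\to x$. Suppose that the last $n-1$ components of $H_{\delta_k}(x^k)$ tend to 0 and that the first has nonnegative lower limit. Since $\ell'x^k$ is bounded and $x_1^k-|x_1^k|\le0$, we get $x_1\ge0$ and $\ell'x\ge0$. By (8), $x_1^k>0$ for large $k$, and the first component tends to $\ell'x>0$.

By compactness of the unit sphere, it follows that for all small $\delta$:

(a) $\|H_\delta(x)\|\ge c\|x\|$ for all $x$, with $c>0$ independent of $\delta$;

(b) every solution of $H_\delta(x)=e^1$ has $x_1>0$.

By (b) and (8), the solutions of $H_\delta=e^1$ are exactly the points $\bar x=x/\ell'x$ with $x\in Z$ and $\ell'x>0$. Near such a point $H_\delta$ is linear, with a matrix $K$ satisfying $K\bar x=e^1$. Multiplying by the adjugate of $K$ gives $\bar x_1\det K=\Delta(x)$. Hence the degree of $H_\delta$ is the right side of (7).

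*Step 3: The rotations.* The first column of $C$ has a nonzero entry below the diagonal. Choose $a$ with $a_1=0$ and $a'Ce^1=\ell_1$. Then $d=\ell-C'a$ has $d_1=0$. Put

$$P=e^1a'-a(e^1)',\qquad Q=e^1d'-d(e^1)',\qquad A=\exp(\delta P)\,C\exp(\delta Q).$$

Since $P$ and $Q$ are skew-symmetric, $A$ has the singular values of $C$. Moreover $A=C+O(\delta)$, and the first row of $A$ is

$$(e^1)'+\delta(a'C+d')+O(\delta^2)=(e^1)'+\delta\ell'+O(\delta^2).$$

Thus $diag(1/\delta,1,\dots,1)F_A-H_\delta$ is a linear map of norm $O(\delta)$. By (a), for small $\delta$ the map $F_A$ vanishes only at 0 and has the same degree as $H_\delta$. $\diamondsuit$

For our main result we make $Z$ a deformed cube of dimension $n-2$, using a triangular recursion of the kind introduced by Klee and Minty [6]. The recursion carries the singular values $\sigma_2,\dots,\sigma_{n-2}$. The other three form a block that prevents the end of the recursion from feeding back into its start.

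**Proposition 3. Exponentially Many Guaranteed Solutions** *Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be any numbers with $\sigma_1>1>\sigma_{n-1}$. There is a matrix $A$ with exactly these singular values such that $\varepsilon(A)>0$ and $|\deg A|=\mu_{n-2}$. Its AVE is solvable for every $b$ and has at least $\mu_{n-2}$ solutions for every generic $b$.*

*Proof.* Put $m=n-2$ and

$$\alpha=\sigma_1,\quad \beta=\sigma_{n-1},\quad \gamma=\sigma_n,\quad \bar\beta=\sqrt{1-\beta^2},\quad \kappa=\sqrt{(\alpha^2-1)(1-\gamma^2)}.$$

By hypothesis, $\bar\beta>0$ and $\kappa>0$.

*Step 1: A matrix with the given singular values.* Write $x=(t,w,z)\in R\times R\times R^m$. Define a matrix $N$ and two linear functions by

$$Nz=(0,\sigma_2z_1,\dots,\sigma_mz_{m-1}),\qquad \xi=\kappa t+\alpha\gamma z_m,\qquad \eta=\xi-\bar\beta w.$$

Let $C^0$ be the matrix given by

$$C^0x=\big(t,\ \ w+\bar\beta\eta,\ \ Nz+\beta\eta e^1\big). \tag{9}$$

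Since $(w+\bar\beta\eta)^2+\beta^2\eta^2=\xi^2+\beta^2w^2$, we have

$$\|C^0x\|^2=t^2+(\kappa t+\alpha\gamma z_m)^2+\beta^2w^2+\sum_{i=2}^m\sigma_i^2z_{i-1}^2.$$

The first two terms are a quadratic form in $(t,z_m)$ with trace $\alpha^2+\gamma^2$ and determinant $\alpha^2\gamma^2$. Hence $C^0$ has singular values $\sigma_1,\dots,\sigma_n$.

*Step 2: A cube.* Let $p\in R^m$ be the positive unit vector with $p_i=8m\alpha\,p_{i-1}$ for $i\ge2$. For $s\in\{\pm1\}^m$ and $D=diag(s)$, the triangular matrix $D-N$ is nonsingular. The vector $z^s=(D-N)^{-1}p$ satisfies

$$z^s_1=s_1p_1,\qquad z^s_i=s_i(p_i+\sigma_iz^s_{i-1})\quad(i\ge2).$$

If $|z^s_{i-1}|\le2p_{i-1}$, then $|\sigma_iz^s_{i-1}|\le p_i/(4m)$. Induction therefore gives

$$|z^s_i/p_i-s_i|\le\frac1{4m},\qquad i=1,\dots,m. \tag{10}$$

In particular, $z^s$ has sign pattern $s$.

*Step 3: Placing the cube in the equations.* For small $\theta>0$, let $R_\theta$ be the rotation

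$$R_\theta(t,w,z)=\Big(t,\ \ w\cos\theta+p'z\sin\theta,\ \ z-\big(w\sin\theta+(1-\cos\theta)p'z\big)p\Big),$$

and put $C=R_\theta'C^0$. The first row of $C$ is $(e^1)'$, and its first column has squared norm $1+\kappa^2>1$. We determine the set $Z$ of Lemma 1 for $J=\{1,2\}$.

The equations $C_ix=|x_i|$, $i\ge2$, say that $C^0x$ and $R_\theta|x|$ agree in their last $n-1$ components. For $w\ge0$, with $\omega=w\sin\theta$, they read

$$\begin{aligned}\bar\beta\eta&=p'|z|\sin\theta-\omega\tan(\theta/2),\\ |z|-Nz&=\omega p+(1-\cos\theta)(p'|z|)p+\beta\eta e^1.\end{aligned} \tag{11}$$

Eliminate $\eta$ by the first equation. On the closed orthant $Dz\ge0$, the second becomes the linear system

$$\big(D-N+O(\theta)\big)z=\omega\big(p+O(\theta)\big), \tag{12}$$

where the error terms do not depend on $x$. For small $\theta$, all $2^m$ of these systems are nonsingular.

If $\omega=0$, then $w=0$, $z=0$ and $\eta=0$, so $t=0$ and $x=0$. Otherwise we may scale $x$ so that $\omega=1$. For each $s$, the system (12) then has the single solution $z=z^s+O(\theta)$, which lies in the open orthant $Dz>0$. The remaining components are

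$$w=1/\sin\theta,\qquad t=(\eta+\bar\beta w-\alpha\gamma z_m)/\kappa.$$

Both are positive for small $\theta$, because $\eta$ and $z$ stay bounded. Denote this point by $x^s$. Then $Z$ consists of the $2^m$ points $x^s/\|x^s\|$, and none of them has a zero component.

*Step 4: Signs.* At $\theta=0$, the matrix $\hat C-diag(1,s)$ represents the map

$$(w,z)\mapsto\big(\bar\beta\eta,\ (N-D)z+\beta\eta e^1\big),\qquad \eta=\alpha\gamma z_m-\bar\beta w.$$

Subtracting $\beta/\bar\beta$ times its first row from its second makes it block triangular. Its determinant is thus

$$-\bar\beta^2\det(N-D)=(-1)^{m+1}\bar\beta^2s_1\cdots s_m.$$

For small $\theta$, the number $\Delta(x^s)$ is nonzero and has this sign.

Finally take $\ell'x=\sum_iz_i/p_i-\tfrac12w\sin\theta$. By (10),

$$\big|\ell'x^s-(e's-\tfrac12)\big|\le\tfrac14+O(\theta).$$

For small $\theta$, therefore, $\ell'x^s$ is positive if $e's\ge1$ and negative otherwise. Fix such a $\theta$. Lemma 1 and (5) give a matrix with the prescribed singular values and degree $\pm\mu_m$. The statements about solutions follow from (3). $\diamondsuit$

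We can now prove the classification stated in the Introduction.

**Corollary 1. Classification by Singular Values** *Let $\nu^*$ be the maximum of $\nu(A)$ over all matrices with singular values $\sigma_1\ge\dots\ge\sigma_n$.*

*(i) If $\sigma_1\le1$, then $\nu^*=0$.*

*(ii) If $\sigma_1>1$ and $\sigma_{n-1}\ge1$, then $\nu^*=1$.*

*(iii) If $\sigma_1>1>\sigma_{n-1}$, then $\mu_{n-2}\le\nu^*\le2^{n-1}$.*

*Proof.* (i) We argue as in [8, Proposition 9]. A solution for $b>0$ would satisfy $\|Ax\|=\||x|+b\|>\|x\|$, which is impossible.

(ii) By Proposition 1, it suffices to find one matrix with $\nu(A)\ge1$. Suppose first that $\sigma_n\ge1$. Replace the nonzero entries of a cyclic permutation matrix by $\sigma_1,\dots,\sigma_n$. A positive diagonal similarity makes all these entries equal to their geometric mean, which exceeds 1. So (4) and [8, Proposition 3(i)] give $\nu(A)=1$.

If $\sigma_n<1$, define $\alpha,\gamma,\kappa$ as in the proof of Proposition 3, and put

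$$Cx=(x_1,\ \kappa x_1-\alpha\gamma x_n,\ \sigma_2x_2,\ \dots,\ \sigma_{n-1}x_{n-1}).$$

The trace and determinant computation used for (9) shows that $C$ has the prescribed singular values. The linear equations $C_ix=x_i$, $i\ge2$, are equivalent to

$$x_2=\frac{\kappa x_1}{1+\sigma_1\cdots\sigma_n},\qquad x_{i+1}=\sigma_ix_i\quad(2\le i<n).$$

Hence $\hat C-I$ is nonsingular, and for $J=\{1,\dots,n\}$ the set $Z$ is a single positive vector. Lemma 1 with $\ell=e^1$ gives a matrix of degree $\pm1$.

(iii) This follows from Proposition 3 and (3). $\diamondsuit$

The lower bound in (iii) exceeds 1 for $n\ge5$. There is a corresponding statement for the LCP $0\le z\perp Mz+q\ge0$.

**Corollary 2. LCPs with Prescribed Inertia** *(i) If $M+M'$ has at most one negative eigenvalue, the LCP has at most one solution for all $q$ in some nonempty open set.*

*(ii) Prescribe any inertia with at least one positive and at least two negative eigenvalues. There is an $M$ such that $M+M'$ has this inertia and the LCP has at least $\mu_{n-2}$ solutions for almost every $q$.*

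*Proof.* Suppose $A-I$ is nonsingular, and put $M=(A+I)(A-I)^{-1}$ and $q=2(A-I)^{-1}b$. By [8, Proposition 2], $z=(A-I)x-b$ is a bijection between the solutions of the two problems. Also,

$$(A-I)'(M+M')(A-I)=2(A'A-I).$$

So the inertia of $M+M'$ counts the singular values of $A$ above, at and below 1.

For (i), multiply $M$ by a positive scalar so that 1 is not an eigenvalue. This does not change the number of solutions. Then apply Proposition 1 to $A=(M-I)^{-1}(M+I)$.

For (ii), take $A$ from Proposition 3. Some $A-D$ is nonsingular, since $F_A$ is onto. Replacing $A$ by $AD$ preserves the singular values and the numbers of solutions, and makes $A-I$ nonsingular. $\diamondsuit$

## 5. All Nonzero Right-Hand Sides, and Limits on the Degree

Proposition 3 promises only one solution for a nongeneric $b$. If we ask only that $n-2$ singular values be large, we can cover every $b\ne0$ and also obtain a larger degree. We start from the rank-one matrix $2ee'$. Its degree grows at the rate found in [11], and we claim no novelty for that computation.

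**Proposition 4. Many Solutions for Every Nonzero $b$** *Let $T>1$, and let $S$ be the matrix with ones on the superdiagonal and zeros elsewhere. For all sufficiently large $\rho$, the matrix with entries*

$$A_{ij}=2\rho^{\,j-i}+TS_{ij} \tag{13}$$

*satisfies $\sigma_{n-2}\ge T$, $\varepsilon(A)>0$ and $|\deg A|=\mu_n$. Its AVE has at least $\mu_{n-2}$ solutions for every $b\ne0$.*

*Proof.* If $x_1=0$ and $\sum_j\rho^jx_j=0$, then $\|Ax\|=T\|x\|$. Hence $\sigma_{n-2}\ge T$.

Put $E=2ee'$ and $W=diag(\rho,\dots,\rho^n)$, so that $A=W^{-1}(E+(T/\rho)S)W$. By (4), it suffices to prove the other claims for all matrices close enough to $E$.

Consider $F_E(x)=b$. By symmetry we may assume that $b_n=\max_ib_i$. Put $c=b_ne-b$, so that $c\ge0$ and $c_n=0$. The solutions are exactly the vectors $x=D(c+\tau e)$ with $D=diag(s)$, $\tau\ge0$ and

$$\tau(1-2e's)=2s'c-b_n. \tag{14}$$

Moreover,

$$\det(E-D)=(-1)^ns_1\cdots s_n\,(1-2e's)\ne0. \tag{15}$$

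For $b=0$, (14) gives $x=0$, so $\varepsilon(E)>0$. For $b=-e$, it gives one solution in each open orthant with $e's\le0$, and no others. The sum of $s_1\cdots s_n$ over all $s$ is zero, so (5) and (15) give $|\deg E|=\mu_n$. Both facts persist near $E$.

We next show that each $b\ne0$ has at least $\mu_{n-2}$ solutions at which $F_E$ is a local homeomorphism. Call $(s_1,\dots,s_{n-1})$ *balanced* if its sum is 0 or 1. There are $\mu_n$ balanced vectors, and $\mu_n\ge\mu_{n-2}$. For a balanced vector, changing $s_n$ reverses the sign of $1-2e's$ and leaves the right side of (14) unchanged. If that right side is nonzero, one choice of $s_n$ gives $\tau>0$, and hence a solution of the required kind in the open orthant of $s$. There are three cases.

(a) Suppose $c=0$. The right side of (14) is $-b_n\ne0$, and we obtain $\mu_n$ solutions.

(b) Suppose $c_i>0$ for all $i<n$. If the right side vanishes for a balanced vector, then $x=Dc$ is a solution whose only zero component is $x_n$. By (15), the two linear pieces that meet there have determinants of the same sign, so $F_E$ is a local homeomorphism at $x$. Again we obtain $\mu_n$ distinct solutions.

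(c) Otherwise $c_i>0=c_j$ for some $i,j<n$. Exchanging $s_i$ and $s_j$ divides the balanced vectors with $s_i\ne s_j$ into $\mu_{n-2}$ pairs. The exchange alters $s'c$, so the right side of (14) is nonzero for at least one member of each pair.

Now fix a unit vector $b^0$. Surround $\mu_{n-2}$ of these solutions by disjoint closed balls on which $F_E$ is injective. The degree on each ball at $b^0$ is $\pm1$. So each ball still contains a solution when the matrix and right-hand side are close to $E$ and $b^0$. By compactness, one neighborhood of $E$ works for all unit right-hand sides. By homogeneity, it works for all $b\ne0$. $\diamondsuit$

We close with two limits on such examples. The first shows that the degrees in Propositions 3 and 4 have the largest possible order. It uses Arnold's form of the Petrovskii–Oleinik inequality [1]: a map of $R^{2n}$ whose components are quadratic forms, and which vanishes only at 0, has degree at most $\binom{2n}{n}$ in absolute value. The second explains why our constructions use widely separated scales.

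**Proposition 5. Upper Bounds on the Degree** *Let $\varepsilon=\varepsilon(A)>0$.*

*(i) We have $|\deg A|\le2^{-n}\binom{2n}n\le2^n/\sqrt{\pi n}$.*

*(ii) If $\sigma_{n-k}>1$, where $1\le k<n$, and $g=\min\{\sigma_{n-k}-1,1\}$, then*

$$|\deg A|\le\Big(\frac3g\Big(1+\frac2\varepsilon\Big)\Big)^{k-1}.$$

*Proof.* (i) For a complex $n$-vector $\zeta$, write $\zeta_j^2=x_j+iy_j$ and put

$$\Phi(\zeta)=\big(Ax-\sqrt{x^2+y^2},\ y\big),$$

with squares and roots taken componentwise. Since $\sqrt{x_j^2+y_j^2}=|\zeta_j|^2$, the components of $\Phi$ are real quadratic forms in $2n$ variables. Replacing $y^2$ by $\lambda y^2$, $0\le\lambda\le1$, deforms $\Phi$ to $(F_A(x),y)$ through maps that vanish only at 0. Componentwise squaring has degree $2^n$. Hence $\Phi$ has degree $\pm2^n\deg A$, and Arnold's inequality applies.

(ii) Use (6). Since $G$ is a homeomorphism, $\Psi$ has degree $\pm\deg A$. Since $\Psi(y)-y$ lies in the range of $U$, the reduction property of the degree [7] shows that $\Psi$ has the same degree as its restriction to this $k$-dimensional space.

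For a unit vector $y$ and $x=G^{-1}(y)$,

$$1=\|G(x)\|\le\|F_A(x)\|+2\|x\|\le(1+2/\varepsilon)\|\Psi(y)\|.$$

Also, $\Psi$ has Lipschitz constant at most $3/g$. So $\Psi/\|\Psi\|$ maps the unit sphere of that space to itself with Lipschitz constant at most $L=(3/g)(1+2/\varepsilon)$. For $k=1$ its degree is at most 1 in absolute value. For $k\ge2$ its degree is the average of its Jacobian, which is at most $L^{k-1}$ in absolute value. $\diamondsuit$

**Remark 2.** If $\sigma_{n-2}\ge2$ and $|\deg A|=d>3$, part (ii) gives $\varepsilon(A)\le6/(d-3)$. With such singular values, an exponentially large degree forces an exponentially small margin.

## 6. Conclusion and Outlook

Among matrices of norm greater than 1, the number of solutions that can be guaranteed for almost every $b$ is governed by the second smallest singular value. If that value is at least 1, no more than one solution can be guaranteed. If it is below 1, suitable singular vectors guarantee at least a constant multiple of $2^n/\sqrt n$ solutions, whatever the rest of the list may be.

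For each list of the latter kind we have determined the largest absolute degree up to an absolute constant factor, and the largest guaranteed number of solutions up to a factor $O(\sqrt n)$. We have not determined their exact dependence on the list. Nor do we know whether every such list admits a matrix with exponentially many solutions for every nonzero right-hand side, as in Proposition 4.
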